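# Doubly Constrained Fair Clustering in the Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness (**GF**) asks every cluster to mirror the population, and diverse center selection (**DS**) prescribes how many centers come from each demographic group. Dickerson, Esmaeili, Morgenstern and Zhang showed that the two can be met together. They also showed that each is incompatible with proportional fairness, which forbids $n/k$ points from all gaining by moving to a center of their own. The coalitions in their counterexamples have a single color, so the clusters they want would violate **GF**. We ask what happens when coalitions must obey **GF** too.

We show that compatibility is restored above a sharp threshold on the coalition size. For any metric, any number of groups and any center quotas, there is a **GF+DS** solution, with small additive **GF** violation, in which no coalition holding a $1/k$ share of every group can improve by more than a factor $20+\varepsilon$. For any fixed number of groups, a constant factor is attained in polynomial time. If group $h$ has population share $r_h$ and **GF** lower bound $\beta_h$, the threshold size for **GF** coalitions is exactly $\max_h(r_h/\beta_h)\cdot n/k$. Below it, the three notions can be pairwise compatible and jointly incompatible.

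## 1 Introduction

Fair clustering has developed along two lines. Demographic notions constrain who is in each cluster [6] or who serves as a center [18]. Distance-based notions limit how poorly a sufficiently large set of points may be served. A leading example is proportional fairness [5], the clustering version of the core: no $n/k$ points should be able to name a center that they all prefer to their assigned ones.

An application may need both kinds. Suppose that residents are divided into local assemblies, each hosted by one of its members. The assemblies should be demographically balanced, the hosts should be diverse, and no set of residents should want to leave and form a new assembly.

Dickerson et al. [10] began the study of such combinations. They gave algorithms for the two demographic constraints **GF** and **DS** together, and proved that each can rule out every finite approximation of proportional fairness. In both proofs the blocking coalition has one color. In our example such a coalition could not leave, since its new assembly would be unbalanced. This suggests a question: *is there always a doubly fair clustering that is stable against the coalitions that could themselves form a fair cluster?*

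**Our Contributions:** Call a coalition *representative* if it contains at least a $1/k$ share of each of the $m$ groups.

- For any center quotas, some **GF+DS** solution is not blocked by any representative coalition at factor $20+\varepsilon$ (Theorem 4.1). As in [10], **GF** holds up to an additive violation. The violation is at most $3$ for two groups, below $4$ for equal groups, and never above $m+1$.
- For constant $m$, a factor $O(m^{\log_2 3})$ is attained in polynomial time. For two groups the factor is $20$ (Theorem 4.2).
- The same solutions approximately satisfy fairness in your neighborhood [15], up to an additive term that cannot be removed (Section 5).
- For **GF** coalitions, we determine the exact size from which compatibility holds for all quotas (Theorem 6.1). It follows that pairwise compatibility of fairness notions does not imply joint compatibility (Theorem 6.2).

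All results are theoretical. The proofs are in Appendix B.

## 2 Related Work

**GF and DS.** **GF** is due to Chierichetti et al. [6], and Bercea et al. [3] and Bera et al. [2] treated general proportion bounds with additive violation. **DS** is due to Kleindessner et al. [18]. The closest work is [10], whose definitions we follow. Funk et al. [13] improved its $8$-approximation for **GF+DS** to $4$. They also combine **GF** with other requirements on the set of centers, including individual fairness. Such requirements bound the distance from a point to its *nearest* center. We bound the distance to its *assigned* center, which is what **GF** distorts.

**Proportional fairness.** Chen et al. [5] showed that factor $1+\sqrt2$ is always attainable without demographic constraints, and Cookson et al. [7, 8] study the best factor. Kellerhals and Peters [17] relate the notion to that of Jung et al. [15]. Ebadian and Micha [11] combine it with equal selection probabilities. In these papers points use their closest centers. Requiring deviations to respect the planner's constraints is the idea behind the restrained core of Mavrov et al. [19] for committee elections. There the constraints concern the committee alone, and voters are not assigned. We know of no earlier core guarantee for **GF** assignments.

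**Borrowed techniques.** Our rounding uses the ball filtering of [15], the sorted slots of Shmoys and Tardos [21], and flow rounding as in [3]. Our market is modeled on matching for teams [4] and on the two-sided markets of Galichon and Hsieh [14], where only one side of a match waits. Our algorithm uses the fixed-point form of deferred acceptance [1, 12], with several levels of proposals as in Kavitha [16].

## 3 Preliminaries and Symbols

The input is a set $\mathcal C$ of $n$ points with a metric $d$. Distinct points may coincide. Point $j$ has a color $\chi(j)\in\mathcal H$, where $m=|\mathcal H|\ge2$. The points of color $h$ form $\mathcal C^h$, and we write $n_h=|\mathcal C^h|$ and $r_h=n_h/n$. A solution is a set $S\subseteq\mathcal C$ of at most $k$ centers and an assignment $\phi:\mathcal C\to S$. Its cost is $\max_j d(j,\phi(j))$.

**Group Fairness (GF):** We are given bounds $0<\beta_h\le r_h\le\alpha_h$. A set $U$ satisfies **GF** at additive violation $\rho$ if
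$$\beta_h|U|-\rho\le|U\cap\mathcal C^h|\le\alpha_h|U|+\rho\qquad\text{for all }h.$$
We call $U$ *fair* if this holds with $\rho=0$. A solution has violation at most $\rho$ if all its clusters do. Put $\rho_0=3+(m-2)\max_hr_h$.

**Diverse Center Selection (DS):** We are given integer quotas $k_h\ge0$ with sum $k$. Exactly $k_h$ centers must have color $h$, and every center must be *active*, meaning that its cluster is non-empty. If ranges are given for the quotas, fix any values in them with sum $k$. We assume $n_h\ge k$ for all $h$, which is necessary for $k$ non-empty fair clusters to exist.

**Proportional Fairness (PF):** A non-empty set $U$ *$\gamma$-blocks* a solution if some $y\in\mathcal C$, of any color, satisfies
$$\gamma\, d(j,y)<d(j,\phi(j))\qquad\text{for all }j\in U.$$
A solution satisfies $\mathbf{PF}(\lambda,\gamma)$ if no fair set of at least $\lambda n/k$ points $\gamma$-blocks it. A set $U$ is *representative* if $|U\cap\mathcal C^h|\ge n_h/k$ for all $h$. Let
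$$\lambda^*=\max_h\, r_h/\beta_h .$$
Every fair set of at least $\lambda^*n/k$ points is representative.

**Radii:** Let $\mathrm{NR}(y)$ be the least radius of a closed ball around $y$ with at least $n/k$ points. Let $\mathrm{NR}_h(y)$ be the least radius of one with at least $n_h/k$ points of color $h$.

Let $R$ be the least radius of a fractional clustering with exact population proportions and any number of centers. That is, $R$ is least such that some $\bar x_{ij}\ge0$, vanishing when $d(i,j)>R$, satisfy
$$\sum_{i\in\mathcal C}\bar x_{ij}=1\quad\forall j,\qquad\sum_{j\in\mathcal C^h}\bar x_{ij}=r_h\sum_{j\in\mathcal C}\bar x_{ij}\quad\forall i,h.$$
It can be computed by linear programming.

## 4 Algorithms for GF+DS+PF

### 4.1 Teams and Leaders

Without **DS** there is a one-sided solution. Cluster the red points proportionally around red centers, and distribute the other colors to restore balance. Every representative coalition then has a red member who does not want to move. Quotas exclude this solution, and the colors of the centers have to be coordinated across clusters.

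**Example:** Take six sites, each with $n/6$ coinciding points of one color. One region has a red site $a$ and blue sites $b,b'$. Another has a blue site $c$ and red sites $e,e'$. Distances are $1$ within a region and $L>\gamma\ge1$ between regions. Use the clusters $a\cup b$, $c\cup e$ and $b'\cup e'$, with two red centers and one blue center. If the centers are at $b,e,e'$, then $a\cup b'$ $\gamma$-blocks by moving to $a$. If they are at $a,c,e'$, no representative coalition blocks.

Our plan is to let the satisfied color depend on the proposed center $y$. A *team* $t$ consists of one point $t_h$ of each color $h$, one of which is its *leader* $\ell(t)$. Set $w_j=k/n_{\chi(j)}$ and $\eta=1/(5n)$.

**Definition 1.** A *$(\kappa,\Lambda)$-delegation* is a collection of teams with positive weights such that:

- **(D1)** The teams containing $j$ have total weight between $(1-\eta)w_j$ and $(1+\eta)w_j$.
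- **(D2)** The teams whose leader has color $h$ have total weight within $\eta$ of $k_h$.
- **(D3)** For each $y\in\mathcal C$ there is a color $h=h(y)$ such that $d(t_h,\ell(t))\le\kappa\,d(t_h,y)$ for every team $t$.
- **(D4)** Every member of every team is within $\Lambda$ of its leader.

### 4.2 The SLICE Subroutine

SLICE turns a delegation into a clustering.

**Algorithm 1: SLICE**

1. For each point $y$, let $\sigma(y)$ be the least radius such that the teams with leaders within that distance of $y$ have weight at least $1-\eta$.
2. Scan the points by non-decreasing $\sigma$. Make $y$ a *hub* if no earlier hub is within $2\sigma(y)$.
3. Attach each team to a hub nearest to its leader. At each hub, sort the teams by the distance from leader to hub.
4. Cut each sorted list into consecutive *full slices* of weight $1-\eta$, possibly followed by one lighter slice. Split the weight of a team where needed.
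5. The first slice at a hub is *served* by itself. Each later slice is served by its predecessor.
6. Using system (4) of Appendix B, choose one leader from each full slice as its center, and at most one from each other slice. Assign centers to themselves. Assign every other point to the center of a slice that serves one of its teams.

**Lemma 1.** *Given a $(\kappa,\Lambda)$-delegation, SLICE returns in polynomial time a solution that satisfies **DS**, and **GF** at additive violation $\rho_0$. For every $y\in\mathcal C$,*
$$d(j,\phi(j))\le(3\kappa+2)\,d(j,y)+4(\kappa+1)\,\mathrm{NR}_{h(y)}(y)\qquad\forall j\in\mathcal C^{h(y)},\tag{1}$$
$$d(j,\phi(j))\le2\,d(j,y)+4\,\mathrm{NR}(y)+7\Lambda\qquad\forall j\in\mathcal C.\tag{2}$$
*In particular, no representative coalition $(7\kappa+6)$-blocks the solution.*

### 4.3 Solving GF+DS+PF using a Market Equilibrium

Let each location charge each color a toll, and let points go where distance plus toll is least. We find tolls under which every location attracts the same weight of each color and charges some color nothing. That color serves as $h(y)$. Points that meet form teams, and the member with the least total expense leads. Adding a constant to all tolls of one color makes that color lead less often, and these constants let us meet the quotas.

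**Lemma 2.** *For every $\varepsilon>0$, a $\big(2+\varepsilon,\,(4+8/\varepsilon)R\big)$-delegation exists.*

**Theorem 4.1.** *For every instance and every $\varepsilon>0$, there is a solution that satisfies **DS**, satisfies **GF** at additive violation $\rho_0$, and is not $(20+\varepsilon)$-blocked by any representative coalition. In particular, it satisfies $\mathbf{PF}(\lambda^*,20+\varepsilon)$.*

**Remark:** If **GF** asks for exact population proportions, then $\lambda^*=1$ and the coalition size is the usual $n/k$.

### 4.4 Solving GF+DS+PF using Deferred Acceptance

Lemma 2 uses a fixed point in high dimension and gives no efficient algorithm. We now merge two sets of colors at a time, which leaves only $m-1$ parameters to search over.

MERGE receives disjoint non-empty sets $A,B\subset\mathcal C$, supplies $p_j\in[0,2k]$ on $A\cup B$, a radius, and a tolerance $\delta>0$. A pair $(a,b)\in A\times B$ is *admissible* if $d(a,b)$ is at most the radius.

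A *contract* $(a,b,l)$ is an admissible pair with a *level* $l\in\{1,\dots,2n\}$. Its leader is $a$ if $l>n$ and $b$ otherwise. The other endpoint is its *follower*. Points of $A$ rank their contracts by decreasing level, and points of $B$ by increasing level. Within a level, shorter pairs come first, with ties broken in a fixed way.

Let $E$ be the set of contracts. Given caps $c\in\mathbb R^E_{\ge0}$, each $a\in A$ goes through its contracts in order, taking as much of each as the cap allows, until it has taken $p_a$ or its list ends. Let $\mathrm{Ch}_A(c)$ be the vector of amounts taken, and let $\mathrm{Rej}_A(c)=c-\mathrm{Ch}_A(c)$. Define $\mathrm{Ch}_B$ and $\mathrm{Rej}_B$ likewise. All norms below are $\ell_1$ norms.

**Algorithm 2: MERGE**

1. Set $K=5k$, $T=\lceil K|E|/\delta\rceil$ and $c^0=K\mathbf 1$.
2. For $i=0,\dots,T$, set $c^{i+1}=K\mathbf 1-\mathrm{Rej}_B\big(K\mathbf 1-\mathrm{Rej}_A(c^i)\big)$.
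3. Return $x=\mathrm{Ch}_B\big(K\mathbf 1-\mathrm{Rej}_A(c^T)\big)$.

A contract $e$ is *used* if $x_e>0$. Write $x(j)$ for the total amount on the contracts containing $j$.

**Lemma 3.** *The output of MERGE has the following properties.*

1. *$x(j)\le p_j$ for all $j$, and $x$ is a $2(T+1)$-Lipschitz function of $p$.*
2. *For each $y\in\mathcal C$ there is a side, $A$ or $B$, such that in every used contract the endpoint $j$ on that side is within $2d(j,y)$ of the leader.*
3. *There are sets $V^A,V^B\subseteq A\cup B$, each meeting every admissible pair and each of total supply at most $\|x\|+\delta$. No follower of a used contract lies in $V^A\cap A$ or in $V^B\cap B$.*

Fix a binary tree of height $D=\lceil\log_2m\rceil$ whose leaves are the colors. Put
$$\zeta=\frac{\eta}{30n},\qquad e_i=\zeta\Big(\frac{\zeta}{10k}\Big)^{D-i},\qquad\varepsilon_i=\frac{e_{i-1}}{\zeta}=\frac{e_i}{10k}.$$
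Each internal node $v$ has a parameter $s_v\in[-1,1]$, which creates a slight excess of supply on one side. The side in excess tends to follow.

**Algorithm 3: DELEGATE$(s)$**

1. At leaf $h$, make each $j\in\mathcal C^h$ a one-member team of weight $w_j$.
2. Process the internal nodes upward. At a node $v$ of height $i$:
   - Let $A$ and $B$ be the points whose colors lie below its two children. Let $\nu(j)$ be the weight of the children's teams led by $j$.
   - Run MERGE with supplies $\nu$ on $A$ and $(1+s_v\varepsilon_i)\nu$ on $B$, radius $2\cdot3^{i-1}R$, and tolerance $e_0$.
   - For each used contract $e=(a,b,l)$, join each team led by $a$ with each team led by $b$, under the leader of $e$. If their weights are $\omega$ and $\omega'$, give the union weight $x_e\,\omega\omega'/(\nu(a)\nu(b))$.
3. Return the teams at the root.

**Lemma 4.** *In time $n^{O(mD^2)}$ one can find $s$ such that DELEGATE$(s)$ is a $\big(3^D-1,\,(3^D-1)R\big)$-delegation.*

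**Theorem 4.2.** *For constant $m$, one can compute in polynomial time a solution that satisfies **DS**, satisfies **GF** at additive violation $\rho_0$, and is not $(7\cdot3^D-1)$-blocked by any representative coalition. For two colors, the factor is $20$ and the violation is at most $3$.*

## 5 Price of Triply Fair Clustering

A coalition fails to block as soon as one member is satisfied, so stability alone says little about the other points. Our solutions also bound the distance of every point.

Let $R^\circ$ be the least cost of a solution whose clusters all have the population proportions and at least $n/k$ points.

**Proposition 5.1.** *The solution of Theorem 4.2 satisfies, for every point $j$,*
$$d(j,\phi(j))\le4\,\mathrm{NR}(j)+7(3^D-1)R.$$
*Its cost is at most $(7\cdot3^D+1)R^\circ$, which is $22R^\circ$ for two colors. The solution of Theorem 4.1 satisfies the same inequality with last term $(28+392/\varepsilon)R$, and has cost at most $(36+392/\varepsilon)R^\circ$.*

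Thus fairness in your neighborhood holds at factor $4$ up to an additive multiple of $R$. Such a term is necessary. In the red and blue community instance of [10], with unit distances between communities, $\mathrm{NR}$ is zero everywhere and $R=1$. Every solution with small **GF** violation has cost $1$.

**Remark:** The size condition in $R^\circ$ is also needed. Let $k=3$. Take two balanced sites at distance $1$, each holding almost half of the points, and two red–blue pairs far from everything else. Some **GF+DS** solution has cost $1$. A large site without a center blocks, so a stable solution leaves one of the distant pairs without a center.

## 6 Incompatibility for Smaller Coalitions

We now show that $\lambda^*$ cannot be lowered. In this section the proportions and bounds are rational, and each lower bound $\beta_h$ is attained by some proportion vector that satisfies all the bounds. The latter is a normalization: raising $\beta_h$ to $\max\{\beta_h,\,1-\sum_{g\ne h}\alpha_g\}$ does not change the fair sets. Number the colors so that $\lambda^*=r_1/\beta_1$.

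**Theorem 6.1.** *Fix such proportions and bounds, and let $0<\lambda<\lambda^*$. There is $c>0$ with the following property. For all $k$, all quotas with $1\le k-k_1\le ck-3$, and all $\gamma\ge1$, there are arbitrarily large instances in which no solution satisfies **DS**, $\mathbf{PF}(\lambda,\gamma)$, and **GF** at additive violation $cn/k$.*

Together with Theorem 4.1, this shows that a finite factor can be guaranteed for all instances and quotas if and only if $\lambda\ge\lambda^*$. For two equal groups and the bounds $(1\pm0.2)r_h$, the threshold is $1.25\,n/k$ points.

The analysis in [10] considers fairness notions two at a time. The next theorem shows that this does not determine which larger collections are compatible.

**Theorem 6.2.** *Consider instances with equally many red and blue points, where a set is fair if its red fraction lies in $[\frac14,\frac12]$. Allow additive **GF** violation $3$. On every such instance, any two of **GF**, **DS** and $\mathbf{PF}(1,6)$ can be satisfied together. For every $\gamma\ge1$, some such instance has no solution satisfying **GF**, **DS** and $\mathbf{PF}(1,\gamma)$.*

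**Remark:** We have not optimized the factor $20$. We leave open whether a factor independent of $m$ can be attained in polynomial time. The quotas in Theorem 6.1 favor one color, and the threshold may be lower when $k_h\approx r_hk$.

## A Useful Facts

**Fact A.1** ([9]). *A game with finitely many players has a pure Nash equilibrium if each strategy set is a non-empty polytope and each payoff is jointly continuous and linear in the player's own strategy.*

**Fact A.2.** *Consider integer lower and upper bounds on sums of non-negative variables, where the sets summed over form a union of two laminar families. If a non-negative vector violates the bounds by less than $1$ in total, then a non-negative integer vector satisfies all of them, and one can be found in polynomial time.*

*Proof.* The constraint matrix is totally unimodular [20, Chapter 41]. It remains so after adding two slack variables, of opposite signs, to each row. The total slack is therefore minimized at an integer vertex. The minimum is below $1$, so it is $0$. ∎

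**Fact A.3.** *For the assignment $\bar x$ defining $R$, the number $b_i=\sum_{j\in\mathcal C^h}w_j\bar x_{ij}$ does not depend on $h$. Any two colors admit a transport plan with marginals $w$ that uses only pairs at distance at most $2R$.*

*Proof.* We have $b_i=(k/n)\sum_j\bar x_{ij}$. Give the pair $(j,j')$ weight $\sum_{i:b_i>0}w_j\bar x_{ij}\,w_{j'}\bar x_{ij'}/b_i$. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 1

**Distances.** Each point $y$ has a hub $c_y$ with $d(y,c_y)\le2\sigma(y)$ and $\sigma(c_y)\le\sigma(y)$. Distinct hubs satisfy $d(c,c')>2\max\{\sigma(c),\sigma(c')\}$. Hence every team whose leader is within $\sigma(c)$ of a hub $c$ is attached to $c$. So the first slice at $c$ is full, and its leaders are within $\sigma(c)$ of $c$. In particular, only full slices serve teams.

Suppose a team with leader $\ell$ is attached to $c$ and served by the slice $Q$. Let $s$ be any leader in $Q$. We claim that
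$$d(\ell,s)\le2d(\ell,y)+4\sigma(y)\qquad\text{for all }y.\tag{3}$$
By the sorting, $d(s,c)\le\max\{d(\ell,c),\sigma(c)\}$, so $d(\ell,s)$ is at most twice this maximum. We have
$$d(\ell,c)\le d(\ell,c_y)\le d(\ell,y)+2\sigma(y).$$
If $c=c_y$, then $\sigma(c)\le\sigma(y)$. Otherwise $2\sigma(c)<d(c,c_y)\le2d(\ell,c_y)$. This proves (3).

**Rounding.** Introduce a variable $z_{jQ}$ whenever $j$ leads a team in $Q$, and a variable $x_{jQ}$ whenever $j$ belongs to a team served by $Q$. They indicate that $j$ is the center of $Q$, or another member of that center's cluster.

Let $\hat z_{jQ}$ be the weight of the teams in $Q$ led by $j$. Among the teams served by $Q$, let those containing $j$ have weight $W_Q(j)$ and those led by $j$ have weight $L_Q(j)$. Put
$$\hat x_{jQ}=W_Q(j)/w_j-L_Q(j).$$
This is non-negative because $w_j\le1$. With $X_{hQ}=\sum_{j\in\mathcal C^h}\hat x_{jQ}$, consider the system
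$$\begin{aligned}
&\textstyle\sum_Q(x_{jQ}+z_{jQ})=1&&\forall j,\\
&\textstyle\sum_jz_{jQ}\le1,\text{ with equality if }Q\text{ is full}&&\forall Q,\\
&\textstyle\lfloor X_{hQ}\rfloor\le\sum_{j\in\mathcal C^h}x_{jQ}\le\lceil X_{hQ}\rceil&&\forall h,Q,\\
&\textstyle\sum_Q\sum_{j\in\mathcal C^h}x_{jQ}=n_h-k_h&&\forall h.
\end{aligned}\tag{4}$$
The first line is one laminar family, and the other three lines together are another.

The total weight is at most $(1+\eta)k<(1-\eta)(k+1)$, so at most $k$ slices are full. By (D1) and (D2), the vector $(\hat x,\hat z)$ violates the four lines by at most $n\eta$, $k\eta$, $0$ and $(n+m)\eta$ respectively. The sum is at most $4n\eta<1$, so Fact A.2 gives an integer solution.

By the first and last lines, exactly $k_h$ points of color $h$ are centers. Each is assigned to itself, so **DS** holds.

**Violation.** Let $C$ be the cluster of a slice $Q$, and let $b\le2$ be the weight that $Q$ serves. Then $X_{hQ}$ equals $n_hb/k$ minus the part of this weight led by color $h$. Put $\xi_h=|C\cap\mathcal C^h|-n_hb/k$.

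Consider the sum of $\xi_h$ over a set $H$ of colors. Rounding contributes at most $|H|$ in absolute value, the subtracted weight contributes between $-2$ and $0$, and the center contributes $0$ or $1$. So the sum is at most $|H|+2$ in absolute value. Therefore
$$\big||C\cap\mathcal C^h|-r_h|C|\big|=\Big|(1-r_h)\xi_h-r_h\sum_{g\ne h}\xi_g\Big|\le3(1-r_h)+(m+1)r_h\le\rho_0 .$$
Since $\beta_h\le r_h\le\alpha_h$, **GF** holds at violation $\rho_0$.

**Stability.** Inequalities (1) and (2) are trivial for centers. Any other point $j$ belongs to a team whose leader $\ell$ satisfies, by (3),
$$d(j,\phi(j))\le d(j,\ell)+2d(\ell,y)+4\sigma(y)\le3d(j,\ell)+2d(j,y)+4\sigma(y).\tag{5}$$
By (D1), the teams meeting a set of at least $n_h/k$ points of color $h$ have weight at least $1-\eta$. With (D3), this gives $\sigma(y)\le(\kappa+1)\mathrm{NR}_{h(y)}(y)$, and (1) follows from (5).

Any set of at least $n/k$ points contains at least $n_h/k$ points of some color $h$. With (D4), this gives $\sigma(y)\le\mathrm{NR}(y)+\Lambda$, and (2) follows from (5).

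Finally, let $U$ be representative and fix $y$. Let $j$ be the point of $U\cap\mathcal C^{h(y)}$ farthest from $y$. Then $\mathrm{NR}_{h(y)}(y)\le d(j,y)$, so (1) gives $d(j,\phi(j))\le(7\kappa+6)d(j,y)$. ∎

### B.2 Proofs of Lemma 2 and Theorem 4.1

Split each point $j$ into *fragments* $a=(i,j)$, one for each $i$ with $\bar x_{ij}>0$. The fragment has color $\chi(a)=\chi(j)$, weight $w_a=w_j\bar x_{ij}$ and *home* $i$. By Fact A.3, each color has weight $b_i$ at home $i$.

Let $\Gamma=(1+4/\varepsilon)R$ and $N(i)=\{z\in\mathcal C:d(i,z)\le\Gamma\}$. For a set $J$ of homes, let $N(J)=\bigcup_{i\in J}N(i)$. For $a=(i,j)$, call the pair $(a,z)$ *short* if $z\in N(i)$ and *long* otherwise.

Let $\Delta$ be the diameter of $\mathcal C$, and put $M=n\Delta+1$ and $M'=M+\Delta+1$. Set $c(a,z)=d(j,z)$ for short pairs and $c(a,z)=d(j,z)+M$ for long pairs. Thus $c<M'$.

**The game.** There are five players.

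1. The first chooses shipments $f_{az}\ge0$ with $\sum_zf_{az}=w_a$. It minimizes $\sum_{a,z}f_{az}\big(c(a,z)+p_{\chi(a)}(z)\big)$. Write $f_h(z)$ for the weight of color $h$ shipped to $z$.
2. The second chooses tolls $p_h(z)\in[0,M']$. It maximizes $\sum_{h,z}p_h(z)\big(f_h(z)-\nu(z)\big)$.
3. The third chooses $\nu\ge0$ on $\mathcal C$ with total $k$. It maximizes $\sum_z\nu(z)\min_h\big(p_h(z)+\tau_h\big)$.
4. The fourth chooses a probability distribution $\mu(t)$ on $\mathcal H$ for each tuple $t$ of fragments, one of each color. It minimizes $\sum_{t,h}\mu_h(t)\big(u(t_h)+\tau_h\big)$, where $u(a)=\min_z\big(c(a,z)+p_{\chi(a)}(z)\big)\in[0,2M')$.
5. The fifth chooses $\tau_h\in[0,2M']$. It maximizes $\sum_h\tau_h(L_h-k_h)$, where
$$L_h=\sum_{t,z}\omega(t,z)\mu_h(t),\qquad\omega(t,z)=\frac{\prod_gf_{t_gz}}{(\max_gf_g(z))^{m-1}}.$$

We set $\omega(t,z)=0$ when the denominator vanishes. This function is continuous because $0\le\omega(t,z)\le\max_gf_g(z)$. By Fact A.1 the game has an equilibrium, which we fix.

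**Claim 1.** *For every $h$, we have $f_h=\nu$ and $L_h=k_h$.*

*Proof.* Both $f_h$ and $\nu$ have total $k$. If they differ, there are $z,z'$ with $f_h(z)>\nu(z)$ and $f_h(z')<\nu(z')$. Then $p_h(z)=M'$ and $p_h(z')=0$. Since $c<M'$, no fragment of color $h$ is shipped to $z$, a contradiction.

It follows that $\sum_{t\ni a}\omega(t,z)=f_{az}$ and $\sum_hL_h=k$. If the $L_h$ differ from the quotas, there are $h,g$ with $L_h>k_h$ and $L_g<k_g$. Then $\tau_h=2M'$ and $\tau_g=0$. Since $u<2M'$, we get $\mu_h(t)=0$ for all $t$. So $L_h=0$, a contradiction. ∎

For each $t,z,h$ with $\omega(t,z)\mu_h(t)>0$, form a team of that weight from the points of $t$, led by the point of color $h$. By Claim 1, (D1) and (D2) hold with no error.

Let $\theta=\max_z\min_h(p_h(z)+\tau_h)$, and normalize by setting
$$P_h(z)=p_h(z)+\tau_h-\theta,\qquad\bar u(a)=\min_z\big(c(a,z)+P_{\chi(a)}(z)\big).$$
The definition of $\theta$ and the best responses of players 1, 3 and 4 give:

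- **(E1)** Each $y$ has a color $h(y)$ with $P_{h(y)}(y)\le0$.
- **(E2)** If $f_{az}>0$, then $\bar u(a)=c(a,z)+P_{\chi(a)}(z)$ and $P_{\chi(a)}(z)\ge0$.
- **(E3)** The leading fragment of a team has the least $\bar u$ in the team.

**Claim 2.** *No long pair carries a shipment.*

*Proof.* We first show that $b(J)\le\nu(N(J))$ for every set $J$ of homes. Suppose not, and let $I$ be an inclusion-minimal set with $b(I)>\nu(N(I))$.

Fix a color $h$. Let $J_0$ consist of the homes in $I$ that ship some color $h$ along a long pair. Obtain $J_{s+1}$ from $J_s$ by adding the homes in $I$ that ship some color $h$ into $N(J_s)$. The sequence stabilizes by $J=J_{n-1}$.

If $a$ has color $h$ and home $i$, then $P_h\ge\bar u(a)-\Delta$ on $N(i)$. By (E2) and induction, $P_h\ge M-(s+1)\Delta$ on $N(J_s)$. Hence $P_h>0$ on $N(J)$.

The homes in $I\setminus J$ ship all their color $h$ into $N(I)\setminus N(J)$. Thus $b(I\setminus J)\le\nu(N(I))-\nu(N(J))$, which gives $b(J)>\nu(N(J))$. By minimality, $J=I$. So $P_h>0$ on the non-empty set $N(I)$. This holds for every $h$, contradicting (E1).

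By the fractional form of Hall's theorem, each color therefore has a shipment $f'$ to $\nu$ that uses only short pairs. On this color, $f$ minimizes the $c$-cost among shipments to $\nu$, because they all pay the same total toll.

Suppose $f$ uses a long pair of this color. Decompose $f'-f$ into simple alternating cycles that agree with it in sign, and take a cycle that decreases the long pair. It increases at most $n$ pairs, all short. Moving $f$ slightly along it changes the cost at rate at most $n\Delta-M<0$, a contradiction. ∎

Consider a team formed at $z$, with leader $\ell$. By Claim 2, each member is within $\Gamma+R$ of $z$. This gives (D4) with $\Lambda=2(\Gamma+R)=(4+8/\varepsilon)R$.

For (D3), fix $y$ and let $a=(i,j)$ be the team's fragment of color $h(y)$. If $y\in N(i)$, then (E1) gives $\bar u(a)\le d(j,y)$. By (E2) and (E3),
$$d(j,\ell)\le d(j,z)+d(z,\ell)\le2\bar u(a)\le2d(j,y).$$
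If $y\notin N(i)$, then $d(j,y)>\Gamma-R=4R/\varepsilon$, so $d(j,\ell)\le\Lambda\le(2+\varepsilon)d(j,y)$. This proves Lemma 2.

Theorem 4.1 follows by applying Lemma 2 with $\varepsilon/7$ and then Lemma 1. ∎

### B.3 Proof of Lemma 3

Let $j$ be an endpoint of a contract $e$, and let $c_{<e}$ be the total cap on the contracts that $j$ ranks before $e$. The amount of $e$ that $j$ rejects is $\big(c_e-(p_j-c_{<e})^+\big)^+$. This is non-decreasing in the caps and non-increasing in $p_j$. The total that $j$ rejects is $(\sum_{e\ni j}c_e-p_j)^+$. Changing one coordinate at a time, we see that $\mathrm{Rej}_A$ and $\mathrm{Rej}_B$ are $1$-Lipschitz in the caps and supplies jointly.

Hence the map $c^i\mapsto c^{i+1}$ is monotone and $1$-Lipschitz. Since $c^1\le c^0$, the sequence decreases within $[0,K]^E$, and its step lengths do not increase. Thus $\|c^T-c^{T+1}\|\le K|E|/(T+1)\le\delta$.

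Put $c'=K\mathbf 1-\mathrm{Rej}_A(c^T)$ and $x'=\mathrm{Ch}_A(c^T)$. Then
$$x'=c^T+c'-K\mathbf 1,\qquad x=c^{T+1}+c'-K\mathbf 1.$$
So $x\le x'$ and $\|x'-x\|\le\delta$. This gives $x(j)\le p_j$ on both sides. By induction, $c^i$ is $i$-Lipschitz in $p$. Hence $c'$ and $c^{T+1}$ are both $(T+1)$-Lipschitz, which proves part 1.

Say that the points of $A$ *hold* the amounts $x'$ and the points of $B$ hold the amounts $x$. A used contract is held by both endpoints. A point is *exhausted* if it holds its entire supply. Since $x'\ge0$, each contract has $\max\{c^T_e,c'_e\}\ge K/2>2k$. Consequently:

> $(\ast)$ Every contract $e$ has an endpoint that is exhausted and holds nothing it ranks after $e$.

Suppose part 2 fails at $y$. Then there is a used contract on a pair $(a,b')$, led by $b'$, with $d(a,b')>2d(a,y)$. There is also one on a pair $(a',b)$, led by $a'$, with $d(a',b)>2d(b,y)$. Thus
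$$d(a,b)<\max\{d(a,b'),\,d(a',b)\},$$
and $(a,b)$ is admissible. If $d(a,b)<d(a',b)$, both $a$ and $b$ rank $(a,b,n+1)$ before a contract they hold. If $d(a,b)<d(a,b')$, the same is true of $(a,b,n)$. Either case contradicts $(\ast)$.

For part 3, define $\mathrm{lev}(a)=0$ if $a\in A$ is not exhausted. Otherwise let it be the least level that $a$ holds, or $\infty$ if there is none. Define $\mathrm{lev}(b)=\infty$ if $b\in B$ is not exhausted. Otherwise let it be the greatest level that $b$ holds, or $0$ if there is none. For $1\le i\le2n$, let
$$V_i=\{a\in A:\mathrm{lev}(a)\ge i\}\cup\{b\in B:\mathrm{lev}(b)\le i\}.$$
The points of $V_i$ are exhausted. By $(\ast)$ at level $i$, the set $V_i$ meets every admissible pair.

A used contract $(a,b,l)$ has $\mathrm{lev}(a)\le l\le\mathrm{lev}(b)$. If $i$ is not a value of $\mathrm{lev}$ on $A$, no used contract has both endpoints in $V_i$, and so $p(V_i)\le\|x\|+\delta$.

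Since $|A|<n$, there is such an $i>n$, which we use for $V^A$. There is also such an $i\le n$, which we use for $V^B$. Followers in $A$ have $\mathrm{lev}\le n$ and followers in $B$ have $\mathrm{lev}>n$, so they avoid the respective sets. ∎

### B.4 Proofs of Lemma 4 and Theorem 4.2

At a node of the tree, let $W(j)$ be the weight of the teams containing $j$.

**Claim 3.** *For every $s$, the following hold at each node $v$ of height $i$, for the colors below $v$.*

- *(a) $\sum_{j\in\mathcal C^h}|W(j)-w_j|\le e_i$ for each color $h$.*
- *(b) (D3) and (D4) hold with $\kappa=3^i-1$ and $\Lambda=(3^i-1)R$.*
- *(c) If $v$ is internal and $s_v=1$, the teams led from $B$ have weight at most $7\zeta$. If $s_v=-1$, the same holds for $A$.*

*Proof.* The claim is clear at the leaves. At an internal node, write $e=e_{i-1}$, $\varepsilon=\varepsilon_i$ and $\delta=e_0$. Then $\delta\le e\le\varepsilon\le\zeta$. By induction, $\nu(A)$ and $\nu(B)$ are at most $k+e$, so all supplies are at most $2k$.

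Choose a color on each side and take the plan of Fact A.3 between them. Scale down its rows and columns until its marginals are at most the children's $W$. This loses weight at most $2e$. Then move each endpoint to the leaders of its teams, in proportion to their weights.

We obtain a plan $\pi$ on $A\times B$ with marginals at most $\nu$ and total at least $k-2e$. Its pairs have length at most $2(3^{i-1}-1)R+2R$, so they are admissible. On each side, $\pi$ leaves at most $3e$ of $\nu$ unused.

(a) The set $V^A$ meets all pairs of $\pi$, and $(1-\varepsilon)\pi$ respects the supplies. Hence
$$\|x\|\ge p(V^A)-\delta\ge(1-\varepsilon)(k-2e)-\delta\ge k-\varepsilon k-3e.$$
Also $x(j)\le(1+\varepsilon)\nu(j)$. Summing over either side gives
$$\sum_j|x(j)-\nu(j)|\le(k+e)-\|x\|+2\varepsilon(k+e)\le4e+5\varepsilon k.$$
The merge multiplies the total weight of a child's team led by $j$ by $x(j)/\nu(j)$. So the error for each color becomes at most $5e+5\varepsilon k\le10k\varepsilon=e_i$.

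(b) Each old leader is within $2\cdot3^{i-1}R$ of its new leader, which gives (D4). For (D3), fix $y$. Take the side given by Lemma 3(2), and take that child's color $h(y)$. Let $j$ have this color, old leader $\ell'$ and new leader $\ell$. With $\kappa'=3^{i-1}-1$,
$$d(j,\ell)\le d(j,\ell')+2d(\ell',y)\le(3\kappa'+2)\,d(j,y)=(3^i-1)\,d(j,y).$$

(c) Let $s_v=1$ and $A'=A\setminus V^A$. Since $p(V^A)\le\|x\|+\delta\le p(A)+\delta$, we have $p(V^A\cap B)\le\nu(A')+\delta$. The plan $\pi$ sends $A'$ into $V^A\cap B$, so
$$(1+\varepsilon)(\nu(A')-3e)\le\nu(A')+\delta.$$
Thus $\nu(A')\le7e/\varepsilon=7\zeta$. Every used contract led from $B$ has its follower in $A'$, which proves this case.

For $s_v=-1$, put $B'=B\setminus V^B$. The same argument gives $\nu(B')-3e\le(1-\varepsilon)\nu(B')+\delta$, so $\nu(B')\le4\zeta$. ∎

Since $e_D=\zeta\le\eta w_j$, the output satisfies (D1), (D3) and (D4) for every $s$. It remains to obtain (D2).

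For a node $v$, let $X_v(s)$ be the weight of the output teams led by colors below $v$, minus the sum of the quotas of those colors. By Lemma 3(1), $X_v$ is Lipschitz in $s$. For an internal node $v$, let $v_A$ and $v_B$ be its children and put $G_v=X_{v_B}-X_{v_A}$.

By Brouwer's theorem, the map that sends $s$ to $s+G(s)$, truncated coordinatewise to $[-1,1]$, has a fixed point. We show from the root downward that $X_v\le14\zeta$ at this point.

At the root, $|X_v|\le\zeta$ by Claim 3(a). If $G_v=0$, both children have the value $X_v/2$. If $G_v>0$, then $s_v=1$, so weight at most $7\zeta$ is led from $B$ at $v$. Later merges multiply the weight led by a point by at most $(1+\zeta)^D\le2$. Hence $X_{v_A}<X_{v_B}\le14\zeta$. The case $G_v<0$ is symmetric.

The values $X_h$ at the leaves sum to at least $-\zeta$. Therefore $|X_h|\le14m\zeta\le\eta/2$ for every color.

Each merge has $T=n^{O(D)}$ rounds, so the Lipschitz constant of $X_h$ is $n^{O(D^2)}$. A grid on $[-1,1]^{m-1}$ of mesh $n^{-O(D^2)}$ thus contains a point with $|X_h|\le\eta$ for all $h$. We try every grid point. The rounds of MERGE use only additions, subtractions and comparisons, so exact arithmetic has polynomial bit length. There are $n^{O(m)}$ teams. This proves Lemma 4.

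Theorem 4.2 follows from Lemma 1, since $7(3^D-1)+6=7\cdot3^D-1$. ∎

### B.5 Proof of Proposition 5.1

Apply (2) with $y=j$. In Theorem 4.2 we have $\Lambda=(3^D-1)R$, and in Theorem 4.1 we have $\Lambda=(4+56/\varepsilon)R$. The solution defining $R^\circ$ shows that $R\le R^\circ$ and that $\mathrm{NR}(j)\le2R^\circ$ for all $j$. The cost bounds follow. ∎

### B.6 Proof of Theorem 6.1

By increasing $\lambda$ slightly, we may assume that it is rational. Choose a rational proportion vector $v$ that satisfies the bounds and has $v_1=\beta_1$. Put
$$g=r_1-\lambda\beta_1>0,\qquad\beta=\min_h\beta_h,\qquad c=\frac{\beta g}{2\max\{1,\lambda\}},\qquad q=\frac{\lambda n}{k},\qquad k'=k-k_1.$$
The hypothesis on the quotas gives $(k'+3)q\le\beta gn/2$. Choose $n$ large and such that all counts below are integers.

The instance has two regions, each made of sites of coinciding points. Distinct sites are at distance $1$ within a region and $\gamma+1$ across regions.

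- Region $X$ has $k$ *small sites*, each with $v_1q$ points of color $1$.
- Region $Y$ has $k'+1$ small sites, each with $v_hq$ points of every color $h\ne1$.
- The remaining $gn$ points of color $1$ form one more site in $Y$.
- The remaining points of the other colors form one more site in $X$. Their numbers are non-negative because $(k'+1)q\le\beta n\le n_h$.

Take a **DS** solution with **GF** violation at most $cn/k$. It has fewer than $k$ centers of color $1$ and exactly $k'$ other centers. So each region has a small site with no center. The points of such a site are at distance at least $1$ from their centers.

Suppose first that at least $v_1q$ points of color $1$ in $Y$ are assigned to centers in $X$. Take $v_1q$ of them, together with a small site of $Y$ that has no center. This set has size $q$ and proportions $v$, so it is fair. If it moves to a point of the small site, the points of the site get distance $0$, and the others go from $\gamma+1$ to $1$. So it $\gamma$-blocks.

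Otherwise, the clusters centered in $Y$ contain at least $gn-q$ points in total. For $h\ne1$, summing their **GF** inequalities shows that they contain at least $\beta_h(gn-q)-cn$ points of color $h$. At most $(k'+1)q$ of these lie in $Y$. So the number that lie in $X$ is at least
$$\beta gn/2-(k'+2)q\ge q.$$
Take $v_hq$ of them for each $h\ne1$, together with a small site of $X$ that has no center. This fair set of size $q$ $\gamma$-blocks in the same way. ∎

### B.7 Proof of Theorem 6.2

Here $\beta_{\rm red}=\frac14$ and $\beta_{\rm blue}=\frac12$, so $\lambda^*=2$. Joint incompatibility follows from Theorem 6.1 with $\lambda=1$ and $n$ so large that $cn/k\ge3$. We check the three pairs.

**GF and DS.** This follows from Theorem 4.2.

**GF and PF.** Give all red–blue pairs equal weight, with total $k$, and let the blue point lead. For the quotas $k_{\rm blue}=k$ and $k_{\rm red}=0$, this is a delegation with $\kappa=0$, with $\Lambda$ equal to the diameter, and with $h(y)=\text{blue}$ for all $y$. Apply SLICE.

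A fair set of at least $n/k$ points has at least $n_{\rm blue}/k$ blue points. By (1), its blue point $j$ farthest from $y$ satisfies $d(j,\phi(j))\le6d(j,y)$.

**DS and PF.** Let $\sigma(y)$ now be the least radius of a ball around $y$ that contains a fair set of at least $n/k$ points. Choose hubs as in step 2 of SLICE. Their balls are disjoint, and each contains both colors and at least $n/k$ points. So there are at most $k$ hubs, and we can choose a center in each ball without exceeding the quotas.

Add arbitrary centers to fill the quotas. Assign centers to themselves and other points to their nearest centers. Every $y$ is within $3\sigma(y)$ of a center.

In a fair set of at least $n/k$ points, the member $j$ farthest from $y$ has $d(j,y)\ge\sigma(y)$. Hence $d(j,\phi(j))\le4d(j,y)$. ∎
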